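\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathbf{K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\unc}{unc}
\DeclareMathOperator{\Pos}{Pos}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title[Preserving an arbitrary coupling pattern]
{When can a Positivstellensatz preserve an arbitrary coupling pattern?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Sparse Positivstellens\"atze assume that the coupling pattern of the variables has the running intersection property. We let the pattern be arbitrary and fix instead a class of objective terms and coupling constraints, closed under slight loosening of the constraints. We prove that there are only two possibilities, distinguished by a simple condition on pairs of minimizers. Either every problem built from the class has a Positivstellensatz which preserves its pattern, once one redundant constraint is added on each variable separately. Or some problems with $n$ variables need certificates of degree $\Omega(n)$, even if every valid inequality in up to a constant fraction of the variables may be used. Given the ranges of the variables, approximate minimization is a linear program in the first case and is NP-hard in the second. On a box, for classes that contain $\pm X$ and $(X-Y)^2$, the first case occurs exactly for convex data and for submodular data.
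\end{abstract}

\maketitle

\section{Introduction}

The Positivstellens\"atze of Schm\"udgen \cite{schmudgen}, Putinar \cite{putinar} and Krivine \cite{krivine} certify that a polynomial is positive on a compact basic semi-algebraic set. Their certificates mix all the variables, even when the data do not.

Lasserre \cite{coupling} asked for representations in which two variables appear together only if they already do so in the objective or in a constraint. He obtained them for data in $\R[X,Y]$ and $\R[Y,Z]$. They exist for every pattern with the running intersection property \cite{largescale,gns}, with degree bounds given in \cite{kmr}, and they justify the sparse relaxations of Waki et al. \cite{waki}.

For other patterns, measures with matching marginals cannot always be glued \cite{vorobev}, and the representation can fail \cite[Example 3.4]{nqtz}. The usual remedy is a chordal extension of the pattern, which may create groups containing a constant fraction of all variables. Yet special data need no extension. This is so for convex problems \cite{nqtz}, and the underlying measure relaxation is also exact for submodular objectives \cite{bach}. So one half of Lasserre's question remains: {\it for which data can every coupling pattern be preserved?}

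For variables with {\it finitely many} values, this belongs to the theory of valued constraint satisfaction. Without coupling constraints, Thapper and \v{Z}ivn\'y \cite{tz}, building on \cite{ktz}, proved that a class of objective terms is either solved by a basic linear program or encodes Max-Cut. With constraints, Kolmogorov, Krokhin and Rol\'inek \cite{kkr} proved that, unless the class is NP-hard, this linear program is exact once each variable is restricted to its feasible values. Linear degree lower bounds on finite domains are in \cite{tzsdp}. These works use finiteness throughout, in particular through the cyclic term theorem \cite{bk} behind the classification in \cite{kkr}. On infinite domains, sufficient conditions for exactness appear in \cite{bmv,vz}. We know of no classification that covers continuous variables coupled by polynomial constraints.
\vspace{0.2cm}

\noindent
{\bf Contribution.}
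Let $\Gamma$ be a collection of objective terms and constraints on a compact domain. We assume only that the coupling constraints can be loosened slightly within $\Gamma$, as happens when their right-hand sides are part of the input. Place members of $\Gamma$ on arbitrary tuples $X_{I_c}$ of the (scalar or vector) variables $X_1,\ldots,X_n$, to form
\[
f=\sum_c w_c\,\gamma_c(X_{I_c}),\qquad
\K=\{\,x\::\:g_c(x_{I_c})\geq0\ \mbox{ for all }c\,\},
\]
with weights $w_c\geq 0$. Let $\K_i$ be the projection of $\K$ on $X_i$.

$\bullet$ We characterize the classes $\Gamma$ for which, whatever the pattern,
\begin{equation}
\label{res}
\left[\,f>\lambda\mbox{ on }\K\,\right]\quad\Rightarrow\quad
f-\lambda\,\in\,\sum_c P(g_c)+\sum_{i=1}^n\Pos(\K_i).
\end{equation}
Here $P(g_c)\subset\R[X_{I_c}]$ is the preordering generated by $g_c$, and $\Pos(\K_i)\subset\R[X_i]$ is the set of polynomials positive on $\K_i$. The last sum amounts to one redundant constraint per variable and creates no coupling. The characterization is the exchange condition (E) of \S\ref{main}.

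$\bullet$ If (\ref{res}) fails for a single problem, then the class contains problems with no certificate in groups of $o(n)$ variables, of any degree, and no dense certificate of degree $o(n)$. So either the pattern never has to be enlarged, or groups of linear size are unavoidable. The same condition separates polynomial time from NP-hardness for approximate minimization when the $\K_i$ are known.

$\bullet$ For scalar variables in an interval, and classes containing $\pm X_1$ and $(X_1-X_2)^2$, condition (E) holds only for convex data and for submodular data.

The proof that (E) is sufficient adapts the method of \cite{ktz,kkr}. The main new argument is for the converse. From one violation of (E) it produces an encoding of Max-Cut, by means of a minimal invariant set and a lemma on zonotopes, with no universal algebra.

Section \ref{main} states the results, with two examples that mark their limits. Section \ref{proofs} contains the proofs.

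\section{Main results}
\label{main}

Fix a nonempty compact basic semi-algebraic set $D\subset\R^d$. Variables come in {\it blocks} $X_1,X_2,\ldots$ of $d$ scalars each, and $d=1$ is allowed. Finite products of metric spaces carry the maximum metric.

A {\it piece} is a pair $(\gamma,g)$, where $\gamma$ is a polynomial in $k$ blocks and $g$ is a finite family of such polynomials with $S(g):=\{g\geq0\}\subseteq D^k$. It is {\it unconstrained} if $S(g)=D^k$. A pure constraint is a piece with $\gamma=0$.

Let $\Gamma$ be a set of pieces, finite or not. A {\it $\Gamma$-problem} in $n$ blocks is a finite list of terms $c$. Each term consists of a piece $(\gamma_c,g_c)\in\Gamma$, a weight $w_c\geq0$, and a tuple $I_c=(i(c,1),\ldots,i(c,k_c))$ of indices in $\{1,\ldots,n\}$, with repetitions allowed. Write $S_c=S(g_c)$ and
\[
f=\sum_c w_c\,\gamma_c(X_{I_c}),\qquad
\K=\{x\in D^n: x_{I_c}\in S_c\ \forall c\},\qquad W=\sum_c w_c .
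\]
We only consider problems with $\K\neq\emptyset$, and put $f^*=\min_\K f$. The sets $\K_i$, $P(g_c)$ and $\Pos(\K_i)$ are as in the introduction.

Call $\Gamma$ {\it tolerant} if for all $(\gamma,g)\in\Gamma$ and $\eta>0$ there is $(\gamma,g')\in\Gamma$ such that $S(g')$ is a neighbourhood of $S(g)$ in $D^k$ and lies within distance $\eta$ of $S(g)$. This holds if every constraint $g_j\geq0$, other than those describing $D$, may be replaced by $g_j\geq -b$ for small $b>0$. It is automatic if all pieces are unconstrained, and also if $D$ is finite.

The {\it exchange condition} on $\Gamma$ is the following.
\begin{itemize}
\item[(E)] {\it Suppose that, in some $\Gamma$-problem, $(x_1,x_2)$ takes the values $(a,b)$ and $(b,a)$ at minimizers, and the values $(a,a)$ and $(b,b)$ at feasible points. Then this problem has a minimizer with $x_1=x_2$.}
\end{itemize}

\begin{thm}
\label{thmain}
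Let $\Gamma$ be tolerant.

{\rm (a)} If {\rm (E)} holds, then for every $\Gamma$-problem and every $\lambda<f^*$,
\begin{equation}
\label{rep}
f-\lambda\,\in\,\sum_c P(g_c)+\sum_{i=1}^n\Pos(\K_i).
\end{equation}

{\rm (b)} If {\rm (E)} fails, there are $\delta>0$, a finite set $\Gamma_0\subseteq\Gamma$, and $\Gamma_0$-problems with arbitrarily large $n$, with $O(n)$ terms and with $W>0$, for which there is no identity
\begin{equation}
\label{norep}
f-f^*+\delta W\,=\,\sum_j p_j\,r_j^2\qquad\mbox{on }\K
\end{equation}
of the following kind: each $p_j$ is a polynomial of any degree in at most $\delta n$ blocks, nonnegative on $\K$, and each $r_j$ is a polynomial of degree at most $\delta n$.

In particular, {\rm (E)} is necessary and sufficient for the conclusion of {\rm (a)}.
\end{thm}

See \S\ref{proofa} and \S\ref{proofb} for the proof. In (a), one may replace $P(g_c)$ with the quadratic module, or with Krivine's cone, for each piece that satisfies the hypothesis of the corresponding Positivstellensatz. The term $\Pos(\K_i)$ can be dropped when $\K_i$ is already the projection of a single $S_c$, as for unconstrained pieces. No degree bound is claimed in (a).

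Taking $r_j=1$ in (b) excludes certificates in groups of $\delta n$ blocks. Taking for $p_j$ products of constraints excludes dense Schm\"udgen, Putinar and Krivine certificates of degree $o(n)$.

For the computational counterpart, let $f^*_\eta$ be the minimum of $f$ over the points $x\in D^n$ with $\dist(x_{I_c},S_c)\leq\eta$ for all $c$. By compactness, $f^*_\eta\uparrow f^*$ as $\eta\downarrow0$. An {\it $\eta$-estimate} is a number $\beta$ with
\[
f^*_\eta-\eta W\,\leq\,\beta\,\leq\,f^*+\eta W.
\]

\begin{thm}
\label{thcomp}
Let $\Gamma$ be tolerant, and consider problems with rational weights.

{\rm (a)} Suppose {\rm (E)} holds, and fix a finite $\Gamma_0\subseteq\Gamma$ and $\eta>0$. There is a partition of $D$ into finitely many cells such that, given a $\Gamma_0$-problem and the cells that meet each $\K_i$, a linear program of linear size yields an $\eta$-estimate.

{\rm (b)} Suppose {\rm (E)} fails. Then for some finite $\Gamma_0\subseteq\Gamma$ and some $\eta>0$, computing an $\eta$-estimate for $\Gamma_0$-problems is NP-hard. This remains so when the sets $\K_i$ come from a fixed finite list and are supplied with the input.
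\end{thm}

The proof is in \S\ref{proofcomp}. Some knowledge of the $\K_i$ must be assumed in (a), because a class of pure constraints satisfies (E) however hard its feasibility problem is.

A single small problem is enough to trigger part (b) of both theorems. For instance, (E) fails for every symmetric polynomial $\gamma(X_1,X_2)$ whose minimum on $D^2$ is not attained on the diagonal. The inner product on a sphere gives rank-constrained Max-Cut, whose hardness of approximation is due to Piddock \cite{piddock}.

On an interval, (E) can be made explicit. Identify a piece with the function $\varphi$ equal to $\gamma$ on $S(g)$ and to $+\infty$ elsewhere. The piece is {\it convex} if $\varphi$ is convex. It is {\it submodular} if $\varphi(x\wedge y)+\varphi(x\vee y)\leq\varphi(x)+\varphi(y)$ for all $x,y$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

\begin{thm}
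\label{thbox}
Let $D=[-1,1]$, and let $\Gamma$ contain the unconstrained pieces $X_1$, $-X_1$ and $(X_1-X_2)^2$. Then {\rm (E)} holds if and only if all pieces of $\Gamma$ are convex or all pieces of $\Gamma$ are submodular.
\end{thm}

This is proved in \S\ref{proofbox}. The next two examples concern a class with one binary piece, and the triangle problem with unit weights on $(X_1,X_2)$, $(X_2,X_3)$, $(X_3,X_1)$. A probability measure on $S(g)$ with equal marginals, used for all three terms, defines a linear functional on $\sum_c\R[X_{I_c}]$ which is nonnegative on each $P(g_c)$.

\begin{ex}[The terms $\Pos(\K_i)$ are needed]
Let $D=\{-1,0,1\}$, $\gamma=-X_1^2$ and $S(g)=\{x_2=-x_1\}$. If $(a,a)$ and $(a,b)$ are both feasible with $a\neq b$, then $X_1$ and $X_2$ lie in different components of the coupling graph. Minimizers can be combined componentwise, so (E) holds. The triangle has $\K=\{0\}$ and $f^*=0$. The uniform measure on $\{\pm(1,-1)\}$ shows that $f-\lambda\in\sum_cP(g_c)$ forces $\lambda\leq-3$.
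\end{ex}

\begin{ex}[Tolerance is needed]
Let $D$ be the unit circle in $\mathbb{C}=\R^2$, and let $\omega=(3+4\sqrt{-1})/5$, which is not a root of unity. Take $\gamma=-|X_1-X_2|^2$ and $S(g)=\{x_2=x_1\}\cup\{x_2=\omega x_1\}$.

To check (E), we may assume that the coupling graph is connected. The two minimizers then have the form $x_i=a\,\omega^{m_i}$ with unique integers $m_i$. The constraints read $m_j-m_i\in\{0,1\}$, and the objective is linear in $m$. So the coordinatewise minimum of the two exponent vectors gives a minimizer with $x_1=x_2$.

The triangle has $f^*=0$ and $\K_i=D$. But the uniform measure on $\{x_2=\omega x_1\}$ shows that (\ref{rep}) forces $\lambda\leq-12/5$.
\end{ex}

\section{Proofs}
\label{proofs}

\subsection{Notation and definitions}
\label{notation}
Let $M$ be a compact metric space, and let $\Phi$ be a family of lower semicontinuous functions $\varphi:M^k\to\R\cup\{+\infty\}$, where $k$ depends on $\varphi$. We use the convention $0\cdot\infty=\infty$.
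\vspace{0.2cm}

\noindent
{\bf Sums and obstructions.}
A {\it sum} is a function $F(x)=\sum_e w_e\,\varphi_e(x_{v(e,1)},\ldots,x_{v(e,k)})$, with finitely many terms, $\varphi_e\in\Phi$ and $w_e\geq0$. A point is {\it feasible} if $F$ is finite there. A function is {\it expressible} if it is obtained from a sum by minimizing over some of the variables and adding a real constant.

Expressible functions are lower semicontinuous. They are closed under addition, positive scaling, partial minimization, and under permuting, identifying and adding variables.

An {\it obstruction} is an expressible function $h$ on $M^2$ that has no minimizer on the diagonal but, for some $a,b$, is minimal at $(a,b)$ and $(b,a)$ and finite at $(a,a)$ and $(b,b)$. Let $\Phi_\Gamma$ be the set of pieces of $\Gamma$, viewed as extended-valued functions with $M=D$. Then (E) says exactly that $\Phi_\Gamma$ has no obstruction.
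\vspace{0.2cm}

\noindent
{\bf Block-finite families.}
This notion is adapted from \cite{kkr}. Suppose that $\Phi$ is finite and that $M$ is a disjoint union of compact sets $M_1,\ldots,M_n$, called {\it sorts}. Suppose that each $\varphi\in\Phi$ has a {\it type} $(i_1,\ldots,i_k)$, that $\{\varphi<\infty\}$ is a closed subset of $M_{i_1}\times\cdots\times M_{i_k}$, and that $\varphi$ is continuous on this set. A {\it section} is a point $z\in\prod_iM_i$ with $\varphi(z_{i_1},\ldots,z_{i_k})<\infty$ for every $\varphi\in\Phi$. The family is {\it block-finite} if it has a section and every point of every $M_i$ is an entry of a section.

A sum is {\it sorted} if each variable $v$ has been given a sort $i(v)$ that agrees with the types of the terms containing it. Every section $z$ then gives the feasible point $x_v=z_{i(v)}$. Conversely, any sum with a feasible point can be sorted.

Each $\Gamma$-problem defines a block-finite family $\Phi_\K$. Its sorts are disjoint copies of the $\K_i$. For each term $c$ it contains the function $\varphi_c$ of type $I_c$ that equals $\gamma_c$ on $S_c\cap\prod_j\K_{i(c,j)}$ and $+\infty$ elsewhere. Its sections are the points of $\K$.

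A sorted sum over $\Phi_\K$ is {\it realized} by a $\Gamma$-problem, as follows. Replace each $\varphi_c$ by the piece $(\gamma_c,g_c)$. For each variable $v$, add a copy of the original problem with all weights zero, in which block $i(v)$ is $x_v$ and the other blocks are new. The added terms say exactly that $x_v\in\K_{i(v)}$. The two variables of an obstruction have the same sort, so (E) implies that $\Phi_\K$ has no obstruction. Moreover, the sections show that the feasible set of a realization projects onto exactly $\K_i$ in each block of sort $i$.
\vspace{0.2cm}

\noindent
{\bf Lifts and averages.}
An {\it $m$-lift} of a sum $F$ has variables $x_{v,l}$ for $1\leq l\leq m$, and has the form
\[
\tilde F(x)=\sum_e\frac{w_e}{m}\sum_{l=1}^m
\varphi_e\big(x_{v(e,1),\pi_{e,1}(l)},\ldots,x_{v(e,k),\pi_{e,k}(l)}\big)
\]
for some permutations $\pi_{e,j}$ of $\{1,\ldots,m\}$. We call $(x_{v,l})_l$ the {\it fibre} of $v$. On points with constant fibres, $\tilde F$ reduces to $F$. For lists $a_1,\ldots,a_k\in M^m$, put
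\[
\bar\varphi(a_1,\ldots,a_k)=\frac1m\sum_{l=1}^m\varphi(a_{1,l},\ldots,a_{k,l}).
\]
We consider two properties of a block-finite family.
\begin{itemize}
\item[(L$_m$)] Every $m$-lift $\tilde F$ of a sorted sum $F$ satisfies $\min\tilde F=\min F$.
\item[(A$_m$)] For every finite $A\subseteq M$ there is a random symmetric map $\sigma:A^m\to M$, drawn from a finite set of maps, such that for all $\varphi\in\Phi$ and $a_j\in A^m$,
\begin{equation}
\label{avg}
\E\,\varphi(\sigma(a_1),\ldots,\sigma(a_k))\,\leq\,\bar\varphi(a_1,\ldots,a_k).
\end{equation}
\end{itemize}
The second is a local form of the symmetric fractional polymorphisms of \cite{ktz}.
\vspace{0.2cm}

\noindent
{\bf Penalizable sets.}
Let $\Phi$ be arbitrary again, and let $J$ be any index set. An expressible function on the compact space $M^J$ means an expressible function of finitely many coordinates. A closed set $P\subseteq M^J$ is {\it penalizable} if, for every $\eps>0$ and every compact $Z$ disjoint from $P$, there is an expressible $u\geq0$ with $u\leq\eps$ on $P$ and $u\geq1$ on $Z$. The whole space is penalizable, with $u=0$.

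\begin{lem}
\label{pen}
Penalizable sets are closed under arbitrary intersections, coordinate projections, and preimages under maps $x\mapsto(x_{\tau(j)})_j$. If $P$ is penalizable and $F$ is expressible and finite somewhere on $P$, then the set $P'$ of minimizers of $F$ on $P$ is penalizable.
\end{lem}

\begin{proof}
If $Z$ misses $\bigcap_\alpha P_\alpha$, then $Z$ is a union of finitely many compact sets, say $r$ of them, each missing some $P_\alpha$. Add the corresponding penalties, taken with $\eps/r$. For a projection, take a penalty for the preimage of $Z$ and minimize over the discarded coordinates. For a preimage, take a penalty for the image of $Z$ and substitute.

For the last claim, let $Z$ miss $P'$. After shifting and scaling $F$, we have $\min_PF=0$ and $F>1$ on $Z\cap P$. The compact set $Z_1=\{F\leq-\eps\}\cup(Z\cap\{F\leq1\})$ misses $P$. Put $T=1-\min_{M^J}F$, and take an expressible $u\geq0$ with $u\geq 1$ on $Z_1$ and $u\leq\eps/T$ on $P$. Then $F+\eps+Tu$ is nonnegative, is at least $1$ on $Z$, and is at most $2\eps$ on $P'$.
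\end{proof}

\noindent
{\bf Zonotopes.}
For $s\in\{\pm1\}^q$ and $t\in\R^q$, write $st=(s_it_i)_i$. The proof below is a form of the classical argument that a polytope with centrally symmetric $2$-faces is a zonotope \cite{schneider}.

\begin{lem}
\label{zono}
Let $\nu$ be a seminorm on $\R^q$ such that
\begin{equation}
\label{sym}
\sum_{s\in\{\pm1\}^q}\nu(st)\,=\,\sum_{s\in\{\pm1\}^q}|\langle s,t\rangle|\qquad\forall\,t\in\R^q.
\end{equation}
Then there is a random sign vector $s$ with $\nu(t)=\E\,|\langle s,t\rangle|$ for all $t$.
\end{lem}

\begin{proof}
Let $\mathcal{S}$ be the set of sign vectors with $s_1=1$. Any three distinct elements of $\mathcal S$ are linearly independent. Indeed, distinct $s,s'\in\mathcal S$ agree in one coordinate and differ in another. So if $\alpha s+\alpha' s'$ is a sign vector, then $|\alpha+\alpha'|=|\alpha-\alpha'|$, which gives $\alpha\alpha'=0$.

The right side of (\ref{sym}) is linear on each chamber cut out by the hyperplanes $s^\perp$, $s\in\mathcal S$. All summands on the left are convex, so $\nu$ is linear on each chamber too. At a point of $s^\perp$ lying on no other hyperplane, the gradient of $\nu$ jumps by $2\mu_s\,s$ when one crosses in the direction $s$. Here $\mu_s\geq0$ is locally constant.

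Around a point on exactly two hyperplanes $s^\perp$ and $s'^\perp$, the four jumps add up to zero. As $s$ and $s'$ are independent, $\mu_s$ has the same value on both sides of $s'^\perp$. The points of $s^\perp$ on two or more other hyperplanes form a finite union of subspaces of codimension two in $s^\perp$, and these do not disconnect $s^\perp$. Hence $\mu_s$ is constant.

Therefore $\nu(t)-\sum_{s\in\mathcal S}\mu_s|\langle s,t\rangle|$ is linear. It is also even, so it vanishes. Finally, (\ref{sym}) at $t=e_1$ gives $\sum_s\mu_s=\nu(e_1)=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thmain}(a)}
\label{proofa}
Steps (i) and (ii) show that a block-finite family with no obstruction satisfies (L$_m$) and (A$_m$) for all $m\geq2$. Step (iii) deduces that a measure relaxation is exact, and Step (iv) dualizes it.
\vspace{0.1cm}

{\it Step (i): {\rm (L$_m$)} implies {\rm (A$_m$)}.}
Let $\mathcal I$ be the finite set of tuples $e=(\varphi,a_1,\ldots,a_k)$ with $a_j\in A^m$ and $b_e:=\bar\varphi(a_1,\ldots,a_k)<\infty$. Introduce a variable $x_{[a]}$ for each multiset $[a]$ that underlies a list occurring in $\mathcal I$. For $w\in\R_+^{\mathcal I}$, put
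\[
F_w(x)=\sum_{e\in\mathcal I}w_e\,\varphi(x_{[a_1]},\ldots,x_{[a_k]}).
\]
The entries of each occurring list lie in a single sort, so $F_w$ is sorted. Its feasible set $Z$ is nonempty, compact and independent of $w$.

Fill the fibre of $[a]$ with the entries of $a$, and choose permutations that restore the order of each list. This gives a point of value $\sum_ew_eb_e$ in a lift of $F_w$. So $\min F_w\leq\sum_ew_eb_e$ for every $w\geq0$. By the separation theorem, the convex hull of the compact set
\[
\big\{\,\big(\varphi(x_{[a_1]},\ldots,x_{[a_k]})-b_e\big)_{e\in\mathcal I}\::\:x\in Z\,\big\}
\]
meets the nonpositive orthant. The corresponding finite convex combination defines the random map $\sigma(a)=x_{[a]}$. On the remaining multisets, let $\sigma$ be constant.
\vspace{0.1cm}

{\it Step (ii): {\rm (L$_m$)} holds for all $m\geq2$.}
We use induction on $m$. Suppose that $\min\tilde F<\min F$, and delete the variables of $F$ that occur in no term. Impose the equalities $x_{v,l}=x_{v,l'}$ on $\tilde F$ one at a time. Some first equality raises the minimum, and after relabelling its fibre we may assume that it is $x_{v,1}=x_{v,2}$.

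Let $F'$ be the sum obtained from $\tilde F$ by the earlier identifications, and put
\[
h(a,b)=\min\{F'(x)\::\:x_{v,1}=a,\ x_{v,2}=b\}-\min F'.
\]
Then $h$ is expressible, $\min h=0$, and $\theta:=\min_ah(a,a)>0$. Sections give feasible points with constant fibres, so
\begin{equation}
\label{diag}
h(a,a)<\infty\qquad\forall\,a\in M_{i(v)}.
\end{equation}

If $m=2$, swapping the two entries of every fibre preserves $\tilde F$ and the earlier equalities. So $h$ is symmetric, and by (\ref{diag}) it is an obstruction, a contradiction.

Let $m\geq3$. Then (A$_{m-1}$) holds, by induction and Step (i). We use the leave-one-out averaging of \cite{ktz,kkr}. Start from a minimizer $x^0$ of $F'$, viewed as a point of $\tilde F$, and define random points
\[
x^{t}_{v',l}=\sigma_t\big((x^{t-1}_{v',l'})_{l'\neq l}\big),\qquad t=1,2,\ldots
\]
Here $\sigma_t$ is independent of the past and is given by (A$_{m-1}$) for the following finite set. It contains all possible entries of $x^{t-1}$. For each pair $(a,b)$ of these entries with $h(a,b)<\infty$, it also contains the entries of a point attaining $h(a,b)$. Applying $\sigma_t$ to these points shows that (\ref{avg}) holds for $h$ as well, on lists of possible entries of $x^{t-1}$.

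Let $\psi\in\Phi\cup\{h\}$, let $v_1,\ldots,v_k$ be variables of $F$, and let $\pi_1,\ldots,\pi_k$ be permutations. Put $e_t(l)=\E\,\psi(x^t_{v_1,\pi_1(l)},\ldots,x^t_{v_k,\pi_k(l)})$. By (\ref{avg}) and the symmetry of $\sigma_t$,
\begin{equation}
\label{rec}
e_t(l)\,\leq\,\frac1{m-1}\sum_{l'\neq l}e_{t-1}(l').
\end{equation}
Summing over $l$ and over the terms of $F$ gives $\E\,\tilde F(x^t)\leq\E\,\tilde F(x^{t-1})$. Equalities within a fibre pass from $x^{t-1}$ to $x^t$. So $x^t$ is almost surely a minimizer of $F'$.

Now take $\psi=h$, $v_1=v_2=v$, $\pi_1$ the identity, and $\pi_2$ the transposition of $1$ and $2$. Then $e_t(1)=0$ for all $t$. For $l\geq3$ we have $\theta\leq e_t(l)<\infty$, by (\ref{diag}). Hence (\ref{rec}) gives $e_t(2)<\infty$ for $t\geq1$. Put $\Sigma_t=\sum_{l\geq2}e_t(l)$. Summing (\ref{rec}) over $l\geq2$ yields
\[
\Sigma_t\,\leq\,\frac{m-2}{m-1}\,\Sigma_{t-1},\qquad t\geq2.
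\]
As $\Sigma_1<\infty$, this contradicts $\Sigma_t\geq\theta$.
\vspace{0.1cm}

{\it Step (iii): the measure relaxation is exact.}
Fix a $\Gamma$-problem. Consider probability measures $\mu_c$ on $S_c$ and $\mu_i$ on $\K_i$. Call them {\it consistent} if the $j$-th marginal of $\mu_c$ is $\mu_{i(c,j)}$ for all $c$ and $j$. Let $\rho$ be the minimum of $\sum_cw_c\int\gamma_c\,d\mu_c$ over consistent families. Dirac measures give $\rho\leq f^*$.

Let $\eta>0$. By tolerance, replace each $S_c$ with a neighbourhood $S'_c$ within distance $\eta$. This gives a $\Gamma$-problem with feasible set $\K'\supseteq\K$ and $\min_{\K'}f\geq f_\eta^*$.

Partition $D$ into finitely many Borel cells, so small that two conditions hold. Every product of cells $C$ that meets $S_c$ lies in $S_c'$. On such a product, $\gamma_c$ is within $\eta$ of a rational number $\gamma_c(C)$. The partition depends only on $\eta$ and on the pieces used. Define the linear program
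\begin{equation}
\label{lp}
\beta\,=\,\min\ \sum_cw_c\sum_C\gamma_c(C)\,\mu_c(C).
\end{equation}
Its unknowns are consistent probability vectors: $\mu_c$ on the products of cells that meet $S_c$, and $\mu_i$ on the cells that meet $\K_i$. Consistent measures induce such vectors, so $\beta\leq\rho+\eta W$.

The constraints of (\ref{lp}) are rational, so it has an optimal solution with a common denominator $m\geq2$. For each cell $B$ meeting $\K_i$, pick a point of $B\cap\K_i\subseteq\K'_i$, and put $m\mu_i(B)$ copies of it in the fibre of $i$. By consistency, the fibres of the blocks in $I_c$ can be permuted so that $m\mu_c(C)$ of the $m$ resulting tuples lie in $C\subseteq S'_c$.

We obtain a point of value at most $\beta+\eta W$ in an $m$-lift of the sum $\sum_cw_c\varphi_c(x_{I_c})$ over $\Phi_{\K'}$. This sum has minimum $\min_{\K'}f$. By (E), the family $\Phi_{\K'}$ has no obstruction, so (L$_m$) applies and gives
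\begin{equation}
\label{sandwich}
f^*_\eta-\eta W\,\leq\,\beta\,\leq\,\rho+\eta W\,\leq\,f^*+\eta W.
\end{equation}
Letting $\eta\to0$ proves $\rho=f^*$.
\vspace{0.1cm}

{\it Step (iv): duality.}
For polynomials $\psi_{cj}$ in one block, put
\[
q_c(x_1,\ldots,x_{k_c})=w_c\,\gamma_c(x_1,\ldots,x_{k_c})-\sum_j\psi_{cj}(x_j),
\qquad p_i=\sum_{(c,j):\,i(c,j)=i}\psi_{cj}.
\]
Then $f=\sum_cq_c(X_{I_c})+\sum_ip_i(X_i)$. Consider $\sum_c\int q_c\,d\mu_c+\sum_i\int p_i\,d\mu_i$, where $\mu$ now ranges over all families of probability measures on the $S_c$ and the $\K_i$.

This expression is affine in $\psi$. It is affine and weak-$*$ continuous in $\mu$, which lies in a compact convex set. Polynomials determine measures on compact sets, so the supremum over $\psi$ is $+\infty$ unless $\mu$ is consistent. The minimax theorem \cite{fan} gives
\[
f^*=\rho=\sup_\psi\Big[\sum_c\min_{S_c}q_c+\sum_i\min_{\K_i}p_i\Big].
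\]
Given $\lambda<f^*$, choose $\psi$ for which the bracket exceeds $\lambda$. Subtract from the $q_c$ and $p_i$ constants with total $\lambda$, so that $q_c>0$ on $S_c$ and $p_i>0$ on $\K_i$. As in \cite{gns}, we conclude term by term. By Schm\"udgen's theorem \cite{schmudgen}, a polynomial positive on the compact set $S_c$ lies in the preordering generated by $g_c$. This proves (\ref{rep}). The variants mentioned after the theorem follow from the same decomposition. \qed

\subsection{Proof of Theorem \ref{thmain}(b)}
\label{proofb}
Steps (i)--(iv) apply to any family $\Phi$ with an obstruction, and end with an encoding of linear equations modulo $2$. Step (v) applies this encoding to $\Phi_\Gamma$.

Let $h_0$ be an obstruction, and put $h(x,x')=h_0(x,x')+h_0(x',x)-2\min h_0$. Then $h$ is symmetric and nonnegative, and it has zeros, none of them on the diagonal. The minimum of $h(x,x)+h(x',x')$ over the zeros $(x,x')$ of $h$ is positive and finite. Scale $h$ so that this minimum is $1$, and let $R$ be the set where it is attained. By Lemma \ref{pen}, $R$ is a penalizable subset of $Y:=M^2$.

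For $y=(x,x')$ and $\zeta=(z,z')$ in $Y$, define the {\it flip} $\bar y=(x',x)$ and the expressible function
\[
H(y,\zeta)=h(x,z)+h(x',z')\,\geq\,0 .
\]
We have $H(y,\zeta)=H(\zeta,y)=H(\bar y,\bar\zeta)$. The set $R$ is invariant under the flip, and
\begin{equation}
\label{honest}
H(y,y)=1,\qquad H(y,\bar y)=0\qquad\forall\,y\in R.
\end{equation}
So if the vertices of a graph receive values in $\{y,\bar y\}$, then $H$ counts the uncut edges. We must prevent other values from doing better than a cut.
\vspace{0.1cm}

{\it Step (i): a minimal invariant set.}
Take an uncountable index set $J$ of cardinality larger than that of $Y$. Call a subset of a power of $Y$ {\it admissible} if it is nonempty, penalizable, and invariant under the flip of each single coordinate. The set $R^J$ is admissible. By compactness, Lemma \ref{pen} and Zorn's lemma, it contains a minimal admissible set $\Omega$.

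Pick a point of $\Omega$. By the choice of $J$, it takes some value $\xi\in R$ at infinitely many indices $j_1,j_2,\ldots$. Let $\Omega_q\subseteq R^q$ be the projection of $\Omega$ on $j_1,\ldots,j_q$. It is admissible and contains $\{\xi,\bar\xi\}^q$. Moreover,
\begin{equation}
\label{minimal}
\mbox{the only admissible subset of $\Omega_q$ is $\Omega_q$ itself,}
\end{equation}
because the preimage in $\Omega$ of such a subset is admissible.

We draw two consequences. First, the function $H(y_i,y_j)+H(\bar y_i,y_j)$ is invariant under all flips, and equals $1$ at $(\xi,\ldots,\xi)$. Its minimizers on $\Omega_q$ form an admissible set. Hence
\begin{equation}
\label{one}
H(y_i,y_j)+H(\bar y_i,y_j)=1\qquad\forall\,y\in\Omega_q .
\end{equation}
Both summands are lower semicontinuous, so both are continuous on $\Omega_q$.

Second, for $y\in\Omega_q$ let $\Omega(y)=\{\zeta:(y,\zeta)\in\Omega_{q+1}\}$. This set is invariant under the flip, and does not change when coordinates of $y$ are flipped. The set $\{y\in\Omega_q: y_i\in\Omega(y)\}$ contains $(\xi,\ldots,\xi)$ and is admissible. Hence
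\begin{equation}
\label{self}
y_1,\ldots,y_q\in\Omega(y)\qquad\forall\,y\in\Omega_q .
\end{equation}

{\it Step (ii): rounding to a cut.}
We claim that for each $y\in\Omega_q$ there is a random $s\in\{\pm1\}^q$ with
\begin{equation}
\label{round}
\Pr[s_i=s_j]\,\leq\,H(y_i,y_j)\qquad\forall\,i,j.
\end{equation}
Put $\kappa=2H-1$, and write $s_i\cdot y_i$ for $y_i$ if $s_i=1$ and for $\bar y_i$ if $s_i=-1$. For $\zeta\in\Omega(y)$, identity (\ref{one}) shows that $|\kappa(y_i,\zeta)|\leq1$ and that $\kappa(y_i,\zeta)$ changes sign when either argument is flipped. So
\[
\nu_y(t)=\max_{\zeta\in\Omega(y)}\ \sum_{i=1}^qt_i\,\kappa(y_i,\zeta)
\]
is a seminorm on $\R^q$. Moreover,
\begin{equation}
\label{flipavg}
\sum_{s\in\{\pm1\}^q}\nu_y(st)\,=\,-\min\ \sum_{s\in\{\pm1\}^q}\sum_{i=1}^qt_i\,\kappa(s_i\cdot y_i,\zeta_s),
\end{equation}
where the minimum is over all families $(\zeta_s)$ of points of $\Omega(y)$.

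Fix $t$ with positive entries. The double sum in (\ref{flipavg}) is then expressible, and the set of all $(y,(\zeta_s))$ under consideration is penalizable. By Lemma \ref{pen}, the points $y\in\Omega_q$ that maximize (\ref{flipavg}) form a nonempty penalizable set. This set is invariant under flips, so by (\ref{minimal}) the quantity (\ref{flipavg}) does not depend on $y$.

At $y=(\xi,\ldots,\xi)$ we have $\nu_y(t')=|\sum_it'_i|$ for all $t'$, because $\xi$ and $\bar\xi$ lie in $\Omega(y)$. Therefore every $\nu_y$ satisfies (\ref{sym}) for positive $t$. By continuity and sign symmetry, it does so for all $t$.

Lemma \ref{zono} now gives a random $s$ with $\nu_y(t)=\E|\langle s,t\rangle|$. Take $t=e_i-e_j$, and use $\zeta=y_i$, which (\ref{self}) allows. Then
\[
2\Pr[s_i\neq s_j]=\nu_y(e_i-e_j)\geq\kappa(y_i,y_i)-\kappa(y_j,y_i)=2-2H(y_i,y_j),
\]
which is (\ref{round}).
\vspace{0.1cm}

{\it Step (iii): one value of $q$ serves for all graphs.}
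Define the continuous functions
\[
H_q(y)=\min_{y'\in Y^2}\big[H(y')+q\dist(y,y')\big]\ \mbox{ on }Y^2,\qquad
\phi_q=q\,\dist(\cdot\,,\Omega_q)\ \mbox{ on }Y^q .
\]
The function $H_q$ is $q$-Lipschitz, and $0\leq H_q\uparrow H$ pointwise. For a multigraph $G=(V,E)$ with $E\neq\emptyset$, let $\unc(G)$ be the least fraction of edges left uncut by a bipartition.

We claim that for each $\eps>0$ there is $q\geq2$ such that, for all $G$ and all $y\in Y^V$,
\begin{equation}
\label{sound}
\E\,H_q(y_v,y_{v'})+\E\,\phi_q(y_{v_1},\ldots,y_{v_q})\,\geq\,\unc(G)-\eps .
\end{equation}
Here $vv'$ is a uniformly random edge, and $v_1,\ldots,v_q$ are independent random endpoints of uniformly random edges.

Suppose that for each $q$ some $G_q$ and some $y$ violate (\ref{sound}), and let $\mu_q$ be the law of $y_{v_1}$. Since $\unc(G_q)\leq1$, we have
\[
\int\dist(\cdot\,,\Omega_p)\,d\mu_q^{\otimes p}\leq1/q\qquad\forall\,p\leq q .
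\]
Pass to a subsequence along which $\mu_q$ converges weakly, and let $Q$ be the support of the limit. Then $Q^p\subseteq\Omega_p$ for every $p$. In particular $H$ is continuous on $Q^2$. By Dini's theorem, $H_p\geq H-\eps/2$ on $Q^2$ for some $p$.

For $q\geq p$, let $\zeta_v$ be a point of $Q$ nearest to $y_v$. Then
\[
\E\,H_q(y_v,y_{v'})\geq\E\,H_p(y_v,y_{v'})\geq
\E\,H(\zeta_v,\zeta_{v'})-\frac\eps2-2p\int\dist(\cdot\,,Q)\,d\mu_q .
\]
The tuple $(\zeta_v)$ lies in $\Omega_{|V|}$, so (\ref{round}) gives $\E\,H(\zeta_v,\zeta_{v'})\geq\unc(G_q)$. The integral tends to $0$. This contradiction proves the claim.

From now on, fix $\eps=10^{-3}$ and a corresponding $q$. There is an expressible function $u$ with
\begin{equation}
\label{penalty}
u\geq\phi_q\ \mbox{ on }Y^q,\qquad u\leq\eps\ \mbox{ on }\Omega_q\supseteq\{\xi,\bar\xi\}^q .
\end{equation}
Indeed, put $T=1+\max\phi_q$ and $u=\eps/2+Tu_0$. Here $u_0\geq0$ is expressible, at least $1$ on $\{\phi_q\geq\eps/2\}$, and at most $\eps/(2T)$ on $\Omega_q$.
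\vspace{0.1cm}

{\it Step (iv): encoding linear equations.}
Consider $L$ equations modulo $2$ in $N$ bits, each of the form $z_1+z_2+z_3\equiv b$. Let $\Delta(z)$ be the number of equations violated by $z\in\{0,1\}^N$, and let $\Delta^*=\min\Delta$. We turn the system into a multigraph $G=(V,E)$ by a gadget of standard type.

The graph has one reference vertex, with sign $s_0$, and one vertex for each bit, with $z_j=(1-s_0s_j)/2$. Each equation gets a further vertex, with sign $s_4$, and we put $t=(1-s_0s_4)/2$. The indicator that the equation is violated is the minimum over $s_4$ of
\[
(z_1+z_2+z_3-b-2t)^2=2+\frac12\sum_{0\leq i<j\leq4}\alpha_i\alpha_js_is_j,
\qquad\alpha=(1-2b,-1,-1,-1,2).
\]
Join $i$ and $j$ by $|\alpha_i\alpha_j|$ edges if $\alpha_i\alpha_j>0$, and by $|\alpha_i\alpha_j|$ new paths of length two otherwise.

As $\sum_{i<j}|\alpha_i\alpha_j|=14$, each equation uses between $14$ and $28$ edges. With the best signs on its own vertices, $5$ of these edges are uncut if the equation holds, and $6$ if it does not. So $|E|\unc(G)=5L+\Delta^*$ and $|E|\leq28L$.

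For a list $\mathcal T$ of $q$-tuples of vertices, define the expressible function
\[
\Theta(y)=\sum_{vv'\in E}H(y_v,y_{v'})+\frac{|E|}{|\mathcal T|}
\sum_{(v_1,\ldots,v_q)\in\mathcal T}u(y_{v_1},\ldots,y_{v_q}).
\]
The underlying sum has $O(|V|+|E|+|\mathcal T|)$ variables and terms, and total weight $O(L)$. Here and below, the implied constants depend only on $H$ and $u$.

Each $z\in\{0,1\}^N$ gives a {\it feasible} point $\Psi(z)$ of this sum. Take $s_0=1$ and the best signs for each equation, and put $y_v=s_v\cdot\xi$. In each copy of $H$ and $u$, give the minimized variables optimal values, chosen as a function of the arguments of that copy. Each coordinate of $\Psi(z)$ depends on at most $3q$ bits. By (\ref{honest}) and (\ref{penalty}), the first sum in $\Theta$ equals $5L+\Delta(z)$ at this point, and each value of $u$ is at most $\eps$. In particular,
\begin{equation}
\label{complete}
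\min\Theta\,\leq\,5L+\Delta^*+28\,\eps L .
\end{equation}

{\it Step (v): the lower bound.}
We use the theorem of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}, in the following form. There are constants $C_0,\delta_0>0$ such that, for all large $N$, some system as above with $L=C_0N$ has two properties:
\begin{itemize}
\item $\Delta^*\geq0.4L$;
\item there is a linear functional $\mathcal L$ on the real functions on $\{0,1\}^N$ with $\mathcal L(1)=1$, $\mathcal L(\Delta)=0$, and $\mathcal L(r^2)\geq0$ whenever $\deg r\leq\delta_0N$.
\end{itemize}

For such a system, choose $\mathcal T$ of size $O(L)$ so that, for every $y\in Y^V$, the average of $\phi_q$ over $\mathcal T$ is within $\eps$ of its expectation in (\ref{sound}). To do so, take a finite net of $Y$ such that rounding to the net changes $\phi_q$ by at most $\eps/3$. There are $e^{O(L)}$ maps from $V$ to this net. By Hoeffding's inequality and a union bound, $O(L)$ independent tuples give accuracy $\eps/3$ for all of them, with positive probability. Now (\ref{sound}) and (\ref{penalty}) yield
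\[
\min\Theta\,\geq\,5L+\Delta^*-56\,\eps L .
\]

Take $\Phi=\Phi_\Gamma$. The sum underlying $\Theta$ is a $\Gamma$-problem that uses a fixed finite set of pieces. It has $N\leq n=O(N)$ blocks, $O(n)$ terms, and $0<W=O(L)$. Also $\min\Theta=f^*+\tau$ for a constant $\tau$, and $\Psi$ maps $\{0,1\}^N$ into $\K$.

Along $\Psi$, each function $\eps-u$ is nonnegative and depends on at most $3q$ bits. It is therefore the square of a function of degree at most $3q$, and $\mathcal L$ is nonnegative on it. Hence $\mathcal L(f\circ\Psi)+\tau\leq5L+28\eps L$, and so
\begin{equation}
\label{negative}
\mathcal L\big((f-f^*)\circ\Psi\big)\,\leq\,-0.4L+84\,\eps L\,<\,-0.3L .
\end{equation}
Choose $\delta>0$, independent of $N$, with $\delta W\leq0.3L$ and $6q\delta n\leq\delta_0N$.

Suppose that (\ref{norep}) holds. Each $p_j\circ\Psi$ is nonnegative and depends on at most $3q\delta n$ bits. Each $r_j\circ\Psi$ has degree at most $3q\delta n$. So $(p_jr_j^2)\circ\Psi$ is the square of a function of degree at most $\delta_0N$. This gives $\mathcal L((f-f^*)\circ\Psi)\geq-\delta W$, contradicting (\ref{negative}). \qed

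\subsection{Proof of Theorem \ref{thcomp}}
\label{proofcomp}
(a) By (\ref{sandwich}), the value of the linear program (\ref{lp}) is an $\eta$-estimate.

(b) By Theorem \ref{thmain}(b), the representation (\ref{rep}) fails for some problem. The proof in \S\ref{proofa} used (E) only to exclude obstructions for the families $\Phi_{\K'}$. So one such family has an obstruction. Fix it, and apply Steps (i)--(iv) of \S\ref{proofb} to it.

Given a system of equations, let $\mathcal T$ list all $(2|E|)^q$ tuples of endpoints of edges. Realize each copy of $H$ and $u$ by a $\Gamma$-problem, as in \S\ref{notation}. In polynomial time we obtain a problem made of weighted copies of two fixed problems. It has $f^*+\tau=\min\Theta$ and $W=O(L)$. The projection of its feasible set on each block is a known member of the fixed list $\K'_1,\K'_2,\ldots$.

Let $x$ satisfy the constraints up to distance $\eta$. For each vertex $v$, let $y_v\in Y$ be a point of the correct sort nearest to the two blocks of $v$. By compactness, the restriction of $x$ to any one copy is close to a feasible point of that copy, uniformly as $\eta\to0$. The functions $\gamma_c$, $H_q$ and $\phi_q$ are uniformly continuous, and $H_q\leq H$, $\phi_q\leq u$.

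So for a small fixed $\eta$, the objective of each copy at $x$, with its constant included and before weighting, is at least the corresponding value of $H_q$ or $\phi_q$ at $y$, minus $\eps$. With (\ref{sound}) and (\ref{complete}), this gives
\[
5L+\Delta^*-84\,\eps L\,\leq\,f^*_\eta+\tau\,\leq\,f^*+\tau\,\leq\,5L+\Delta^*+28\,\eps L .
\]
Decrease $\eta$ so that $\eta W\leq\eps L$. Replace the finitely many real weights and constants in $H$ and $u$ by close rationals. Then an $\eta$-estimate determines $\Delta^*$ within $0.1L$. By H\aa stad's theorem \cite{hastad}, it is NP-hard to distinguish $\Delta^*\leq0.1L$ from $\Delta^*\geq0.4L$. \qed

\subsection{Proof of Theorem \ref{thbox}}
\label{proofbox}
Let $x$ and $x'$ be the two minimizers in (E). If all pieces are convex, then $(x+x')/2$ is a minimizer. If all are submodular, then $x\wedge x'$ is one. In both cases its first two coordinates agree, so (E) holds.

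Conversely, assume (E). Let $\mathcal F$ consist of $\pm X_1$, $(X_1-X_2)^2$, and the envelopes
\[
\varphi^t(x)=\min_{x'\in D^k}\big[\varphi(x')+t\,\|x-x'\|_2^2\big],\qquad t>0,
\]
of all pieces $\varphi\not\equiv\infty$. These functions are finite, continuous and expressible, and $\varphi^t\uparrow\varphi$ as $t\to\infty$. So it suffices to show that if some member of $\mathcal F$ is not convex, then all members are submodular.

Each finite subfamily of $\mathcal F$ is block-finite, with one sort, and has no obstruction. It therefore satisfies (A$_2$). The symmetric maps $D^2\to D$ form a compact space under pointwise convergence, and each inequality (\ref{avg}) is a weak-$*$ closed condition on Radon probability measures on this space. By compactness, a single random symmetric map $\sigma:D^2\to D$ satisfies (\ref{avg}) for all of $\mathcal F$ at all points.

The functions $\pm X_1$ give $\E\,\sigma(a,b)=(a+b)/2$. Put $\zeta(a,b)=\sigma(a,b)-(a+b)/2$. The function $(X_1-X_2)^2$ then gives
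\[
\|\zeta(a,b)-\zeta(a',b')\|_{L^2}\,\leq\,\tfrac12\,|(a-b)-(a'-b')| .
\]
As $\zeta$ is symmetric, $\zeta(a,b)=Z(|a-b|/2)$ for a $1$-Lipschitz map $Z:[0,1]\to L^2$. Also $Z(0)=0$, because $\sigma(1,1)\leq1$ has mean $1$.

Let $u\in\mathcal F$ be nonconvex. Take an interior point $p$ at which $u$ exceeds its convex envelope, and an affine function $\ell$ that supports the envelope at $p$. Then $p$ lies in the convex hull of the set $P$ of minimizers of $u-\ell$, but not in $P$. So the compact set $P$ is not convex. By the Bunt--Motzkin theorem \cite{schneider}, some $o\in\R^k$ has two distinct nearest points $x,x'$ in $P$.

By (\ref{avg}), the point $\sigma(x,x')$, formed coordinatewise, lies in $P$ almost surely. Hence
\[
\tfrac12\|x-o\|_2^2+\tfrac12\|x'-o\|_2^2\,\leq\,\E\,\|\sigma(x,x')-o\|_2^2 .
\]
With $r_i=|x_i-x_i'|/2$, this reads $\sum_ir_i^2\leq\sum_i\|Z(r_i)\|_{L^2}^2$. So $\|Z(r_0)\|_{L^2}=r_0$ for some $r_0>0$. Equality in the triangle inequality forces $Z(r)=rU$ for $0\leq r\leq r_0$, where $U=Z(r_0)/r_0$ is bounded, with mean $0$ and variance $1$.

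Now let $u$ be any member of $\mathcal F$, and let $i\neq j$. For interior points $p$ and small $r$, inequality (\ref{avg}) becomes
\[
\E\,u\big(p+rU(e_i+e_j)\big)\,\leq\,\tfrac12\,u\big(p+r(e_i-e_j)\big)+\tfrac12\,u\big(p-r(e_i-e_j)\big).
\]
Every mollification $\tilde u$ of $u$ satisfies the same inequality on a slightly smaller cube. Expanding to second order in $r$ gives $\partial_i\partial_j\tilde u\leq0$. So $\tilde u$ is submodular, and so is the limit $u$. \qed

\begin{thebibliography}{99}

\bibitem{bach}
F. Bach, Submodular functions: from discrete to continuous domains, Math. Program. 175 (2019).

\bibitem{bk}
L. Barto and M. Kozik, Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem, Log. Methods Comput. Sci. 8 (2012).

\bibitem{bmv}
M. Bodirsky, M. Mamino and C. Viola, Piecewise linear valued CSPs solvable by linear programming relaxation, arXiv:1912.09298.

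\bibitem{fan}
K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953).

\bibitem{grigoriev}
D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001).

\bibitem{gns}
D. Grimm, T. Netzer and M. Schweighofer, A note on the representation of positive polynomials with structured sparsity, Arch. Math. 89 (2007).

\bibitem{hastad}
J. H\aa stad, Some optimal inapproximability results, J. ACM 48 (2001).

\bibitem{kkr}
V. Kolmogorov, A. Krokhin and M. Rol\'inek, The complexity of general-valued CSPs, SIAM J. Comput. 46 (2017).

\bibitem{ktz}
V. Kolmogorov, J. Thapper and S. \v{Z}ivn\'y, The power of linear programming for general-valued CSPs, SIAM J. Comput. 44 (2015).

\bibitem{kmr}
M. Korda, V. Magron and R. R\'ios-Zertuche, Convergence rates for sums-of-squares hierarchies with correlative sparsity, arXiv:2303.14824.

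\bibitem{krivine}
J.-L. Krivine, Anneaux pr\'eordonn\'es, J. Analyse Math. 12 (1964).

\bibitem{largescale}
J. B. Lasserre, Convergent SDP-relaxations in polynomial optimization with sparsity, SIAM J. Optim. 17 (2006).

\bibitem{coupling}
J. B. Lasserre, A Positivstellensatz which preserves the coupling pattern of variables, arXiv:math/0609529.

\bibitem{nqtz}
J. Nie, Z. Qu, X. Tang and L. Zhang, A characterization for tightness of the sparse Moment-SOS hierarchy, Math. Program. 215 (2026); arXiv:2406.06882.

\bibitem{piddock}
S. Piddock, Quantum Max-Cut is NP-hard to approximate, arXiv:2510.07995.

\bibitem{putinar}
M. Putinar, Positive polynomials on compact semi-algebraic sets, Indiana Univ. Math. J. 42 (1993).

\bibitem{schmudgen}
K. Schm\"udgen, The $K$-moment problem for compact semi-algebraic sets, Math. Ann. 289 (1991).

\bibitem{schneider}
R. Schneider, Convex Bodies: The Brunn--Minkowski Theory, 2nd ed., Cambridge University Press, 2014.

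\bibitem{schoenebeck}
G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, Proc. 49th IEEE FOCS, 2008.

\bibitem{tz}
J. Thapper and S. \v{Z}ivn\'y, The complexity of finite-valued CSPs, J. ACM 63 (2016).

\bibitem{tzsdp}
J. Thapper and S. \v{Z}ivn\'y, The limits of SDP relaxations for general-valued CSPs, ACM Trans. Comput. Theory 10 (2018).

\bibitem{vz}
C. Viola and S. \v{Z}ivn\'y, The combined basic LP and affine IP relaxation for promise VCSPs on infinite domains, arXiv:2007.01779.

\bibitem{vorobev}
N. N. Vorob'ev, Consistent families of measures and their extensions, Theory Probab. Appl. 7 (1962).

\bibitem{waki}
H. Waki, S. Kim, M. Kojima and M. Muramatsu, Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity, SIAM J. Optim. 17 (2006).

\end{thebibliography}

\end{document}
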